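\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\grpG}{\mathbf{G}}
\newcommand{\SO}{\mathbf{SO}}
\newcommand{\gothg}{\mathfrak{g}}
\newcommand{\gothk}{\mathfrak{k}}
\newcommand{\gothl}{\mathfrak{l}}
\newcommand{\gothm}{\mathfrak{m}}
\newcommand{\tD}{\mathrm{D}}
\newcommand{\td}{\mathrm{d}}
\newcommand{\tT}{\mathrm{T}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\Tor}{Tor}

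\title{A Small-Noise Trichotomy for Kalman-Size Filters\\ and the Role of Equivariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the order to which a filter parametrised by a point and a covariance can approximate the Bayesian posterior of a sampled-data system on a manifold.
The prior and the noises have size $\eps\to0$, and the error is expected total variation.
Accuracy is required for every prior in the filter's own family and every finite schedule of motion, noise and measurement steps.
Under rank conditions on the noise and the sensors, the best attainable error has order $\eps$, has order $\eps^2$, or is smaller than every power of $\eps$.
The last case occurs only for locally linear systems.
Error $O(\eps^2)$ is attainable exactly when one torsion-free connection is compatible with the dynamics, the noise and the sensors; for a controllable system, this forces equivariance.
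On homogeneous spaces of compact groups, with isotropic noise and orthogonally equivariant outputs, the equivariant filter EqF$^\star$ with a Levi-Civita reset has error $O(\eps^2)$.
For position-aided inertial navigation with isotropic gyroscope noise, that accuracy needs exactly $219$ parameters, against the $54$ of a Kalman filter.
\end{abstract}

\section{Introduction}

The extended Kalman filter (EKF) is asymptotically efficient in several small-noise regimes, as shown by Picard \cite{picard}.
A smooth change of coordinates does not affect the leading Gaussian approximation.
Statistical differences between geometric variants of the EKF must therefore be sought at the next order.

Many such variants exist.
Darling \cite{darling} postulated that the state space should carry the connection induced by the process noise, and derived intrinsic corrections to the conditional mean.
Brigo \textit{et al.}~\cite{brigo} projected the filtering equation onto a chosen family of densities.
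Saccon \textit{et al.}~\cite{saccon} derived approximate minimum-energy filters for an arbitrary invariant connection.
Barrau and Bonnabel \cite{barrau} proved that the noise-free prediction error of a group affine system is exactly linear in logarithmic coordinates.
Van Goor, Hamel and Mahony \cite{eqf} introduced the equivariant filter (EqF) on homogeneous spaces.
Their EqF$^\star$ averages the output Jacobians at the measured and predicted outputs, a device that also appears in the second-order minimisation method of Malis \cite{malis}.
They observed its advantage in simulation, and left open how the curvature and torsion of the chosen connection affect the filter.

Later work has developed covariance resets \cite{mueller,ge-discrete}, corrections for a general connection \cite{ge-geometry}, second-order fusion formulas \cite{ye}, iterated updates \cite{iterated}, and comparisons between symmetry groups for inertial navigation \cite{fornasier}.
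These works start from a geometry and improve or test the resulting filter.
To our knowledge, it has not been determined when some geometry raises the order of approximation to the posterior, or when none can.

In this paper we answer that question for sampled-data systems with noise of size $\eps$.
We call a filter \emph{Kalman-size} if the law it reports is a smooth function of a point and a covariance.
The law need not be Gaussian in any chart, and the update rule is essentially arbitrary.
The filter must handle every prior in its own family and every finite schedule of steps, with arbitrary noise intensities.
Under two rank conditions, Theorem~\ref{thm:main} shows that there are only three cases.
\begin{center}
\begin{tabular}{ll}
System & Best Kalman-size error\\ \hline
no compatible connection & order $\eps$\\
compatible connection, not locally linear & order $\eps^2$\\
locally linear & $O(\eps^r)$ for every $r$
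\end{tabular}
\end{center}
A controllable system with a compatible connection is equivariant under a finite-dimensional Lie group.
Thus symmetry, which is not assumed, is necessary for a Kalman-size filter to improve on the first order.

For compact symmetry groups with isotropic noise and orthogonally equivariant outputs, we show that the EqF$^\star$ with a Levi-Civita reset attains the second order.
The reason is that its output matrix computes the observed information, in the sense of Efron and Hinkley \cite{efron}, where the EqF computes the expected information.
When a compatible connection exists and the sensors are nowhere all stationary, every other connection loses an order (Theorem~\ref{thm:connection}).
This answers the question of \cite{eqf} for these systems in the small-noise regime.

The proofs use several classical ideas.
Small-noise posteriors are governed by a minimum-energy problem \cite{mortensen,hijab}.
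The Poisson algebra of \S\ref{sec:necessity} is a small-noise analogue of Brockett's estimation algebra \cite{brockett}, and we simplify it by Poincar\'e's formal linearisation.
Parametrisations that remove the cubic term of a log-likelihood were studied by Hougaard \cite{hougaard}.

In \S\ref{sec:motivation} we examine one update on the sphere.
Analytic tools are collected in \S\ref{sec:prelim}, and \S\ref{sec:problem} states the problem and the main theorem.
Its lower bounds are proved in \S\ref{sec:necessity}, and the second-order filter is analysed in \S\ref{sec:filter}.
In \S\ref{sec:memory} we count the parameters needed when no compatible connection exists.
Examples follow in \S\ref{sec:examples}.
Appendix~\ref{sec:long} extends the second-order bound, with a logarithmic loss, to exponentially long horizons for compact systems with full-rank noise and measurements.

\section{Motivating Example: Single Bearing Estimation}
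\label{sec:motivation}

Consider the example of \cite{eqf}: a direction $\eta\in\mathrm S^2$ is measured as $y=\eta+\eps\nu$, where $\nu\sim N(0,b^{-1}I_3)$.
Suppose that the prior density is proportional to $\exp(\kappa\hat\eta^\top\eta/\eps^2)$.
The posterior has the same form, with $\kappa\hat\eta$ replaced by $\kappa\hat\eta+by$.
In terms of the residual $\tilde y=y-\hat\eta$, its concentration is
\[
|\kappa\hat\eta+by|=\kappa+b(1+\hat\eta^\top\tilde y)+O(|\tilde y|^2).
\]
For a rotation vector $x\perp\hat\eta$, the output matrices of the EqF and the EqF$^\star$ satisfy
\[
|Cx|^2=|x|^2,\qquad
|C^\star x|^2=\left|x\times\tfrac12(y+\hat\eta)\right|^2=\left(1+\hat\eta^\top\tilde y+O(|\tilde y|^2)\right)|x|^2 .
\]
The EqF adds $bC^\top C$ to its information matrix and misses a term of size $\eps$.
The EqF$^\star$ recovers that term.
We will see that this agreement survives anisotropic priors, motion and process noise, and that no Kalman-size filter can gain a further order.

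\section{Preliminaries}
\label{sec:prelim}

All manifolds and maps are smooth; see \cite{kn} for the geometry used here.
For a connection $\nabla$, the exponential map is $\Exp$, and $\nabla^2h(x,x)$ is the second derivative of $t\mapsto h(\Exp tx)$ at zero.
The \emph{concentrated Gaussian} $N^\eps_\nabla(\xi,\Sigma)$ is the law of $\Exp_\xi(\eps Z)$ with $Z\sim N(0,\Sigma)$ in $\tT_\xi\calM$.
Where the exponential is undefined, we assign it the value $\xi$.

Total variation distance is written $\|\mu-\mu'\|$, and $O(\eps^\infty)$ means $O(\eps^r)$ for every $r$.
If $\mathbb P,\mathbb P'$ are joint laws of $(y,\xi)$, the triangle inequality gives
\begin{equation}\label{eq:conditional}
\mathbb E\,\|\mathbb P(\cdot\mid y)-\mathbb P'(\cdot\mid y)\|\le2\|\mathbb P-\mathbb P'\|,
\end{equation}
with the expectation under either law.

A collection of laws, each attached to a value of $\eps$, is of \emph{Laplace type} if each is within $O(\eps^\infty)$ of a law with density proportional to $\exp(-W/\eps^2)$ on a coordinate ball centred at the minimiser of $W$.
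The \emph{potential} $W$ may depend on $\eps$ and is taken modulo constants.
Uniformly over the collection, the centres lie in a compact set, the radius is fixed, the charts and their inverses have bounded derivatives of each order, so does $W$, and $\tD^2W$ is bounded below by a positive constant.
The ball may always be shrunk.
A change of chart or of reference volume adds $O(\eps^2)$ to $W$.
Such estimates on potentials are understood to hold for all derivatives.

\begin{lemma}\label{lem:compare}
Let $\mu,\mu'$ be of Laplace type, with potentials $W,W'$ in a common chart and minimisers $0$ and $o(1)$.
For an integer $r\ge1$, put
\[
\Delta_r=\sum_{k=1}^{r+2}\eps^{k-2}\,|\tD^k(W-W')(0)| .
\]
There are constants $c,c'>0$ such that, for small $\eps$,
\[
c\min(1,\Delta_r)-c'\eps^{r+1}\le\|\mu-\mu'\|\le c'(\Delta_r+\eps^{r+1}).
\]
If $\Delta_r\le1$, the means of the two laws restricted to the chart differ by $O(\eps\Delta_r+\eps^{r+2})$.
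\end{lemma}

\begin{proof}
On its ball, each law has second moment $O(\eps^2)$ about its minimiser.
If $|\tD W'(0)|/\eps$ exceeds a large constant, then the distance is at least $1/2$ and $\Delta_r>1$, so the claims hold.

Otherwise, put $V(z)=(W(\eps z)-W(0))/\eps^2$ and define $V'$ likewise.
Both $e^{-V}$ and $e^{-V'}$ have uniform Gaussian upper bounds and are bounded below on $|z|\le1$.
Moreover $V-V'=q+O(\eps^{r+1}|z|^{r+3})$, where $q$ is a polynomial of degree at most $r+2$, without constant term, whose norm is comparable to $\Delta_r$.
Integrating $|e^{-V}-e^{-V'}|\le|V-V'|(e^{-V}+e^{-V'})$ against $1+|z|$ proves both upper bounds.
On the unit ball, the difference of the normalised densities is comparable to the difference of their logarithms.
The lower bound follows from the equivalence of norms on polynomials of bounded degree modulo constants.
\end{proof}

\begin{lemma}\label{lem:laplace}
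Let $\mu$ be of Laplace type, with potential $W$ and minimiser $\xi_*$.
\begin{enumerate}
\item[(a)] The image of $\mu$ under a submersion $\Phi$ is of Laplace type, with potential $x\mapsto\min_{\Phi(z)=x}W(z)+O(\eps^2)$. The minimum is taken near $\xi_*$.
\item[(b)] Let $y=h(\xi)+\eps\nu$, with independent $\xi\sim\mu$ and $\nu\sim N(0,b^{-1}I)$.
Outside an event of probability $O(\eps^\infty)$, one has $|y-h(\xi_*)|\le\eps\log(1/\eps)$, and the posterior is of Laplace type with potential $W+\frac b2|y-h|^2$.
On the retained event, all moments of $(y-h(\xi_*))/\eps$ are bounded.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), choose coordinates $(x,w)$ in which $\Phi$ is a projection.
By the Morse lemma with parameters, a change of $w$ gives $W=W^+(x)+\frac12|w|^2$.
Integration in $w$ gives a constant multiple of $A_\eps(x)e^{-W^+/\eps^2}$, where $A_\eps$ is a Gaussian average of a smooth positive Jacobian.
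Thus $\log A_\eps$ has bounded derivatives.

For (b), first suppose that $\mu$ has exactly the stated density.
The claims then follow from Gaussian tail bounds and Bayes' formula; the new potential is uniformly convex on a smaller ball because $y-h$ is small there.
The $O(\eps^\infty)$ remainder is handled by \eqref{eq:conditional} and Markov's inequality.
\end{proof}

\begin{lemma}\label{lem:reset}
Let $\nabla$ be torsion-free, let $\xi^+=\Exp_\xi\delta$ with $\delta$ small, and let $\Pi$ be parallel transport along this geodesic.
Then
\begin{equation}\label{eq:transition}
\chi(x):=\Pi^{-1}\Exp_{\xi^+}^{-1}\Exp_\xi(\delta+x)=x+O\big((|\delta|+|x|)^2|x|\big).
\end{equation}
For $Z\sim N(0,\Sigma)$, the law of $\Exp_\xi(\delta+\eps Z)$ is within $O(|\delta|^2+\eps^2)$ of $N^\eps_\nabla(\xi^+,\Pi\Sigma\Pi^\top)$, locally uniformly in $\xi$ and $\Sigma\succ0$.
\end{lemma}

\begin{proof}
In normal coordinates at $\xi$, the Christoffel symbols are $O(|x|)$.
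Hence $\Pi=I+O(|\delta|^2)$, and the geodesic from $\delta$ with velocity $w$ ends at $\delta+w+O((|\delta|+|w|)|w|^2)$.
This gives \eqref{eq:transition}.
In the variable $x$, the two potentials are $\frac12x^\top\Sigma^{-1}x$ and $\frac12\chi^\top\Sigma^{-1}\chi-\eps^2\log\det\tD\chi$.
Since $\chi$ is smooth in $(x,\delta)$, Lemma~\ref{lem:compare} applies with $\Delta_1=O(|\delta|^2+\eps^2)$.
\end{proof}

\section{Problem Description}
\label{sec:problem}

\subsection{Sampled-Data Systems}

Let $\calM$ be a connected $m$-dimensional manifold.
A system consists of vector fields $f_u$ indexed by an input $u$, noise fields $\sigma_1,\dots,\sigma_l$, and sensors $h_j:\calM\to\R^{n_j}$.
Write $B(\xi)v=\sum_iv_i\sigma_i(\xi)$.
We assume that the fields $f_u$ and $Bv$ are complete, and denote the time-one flow of $Bv$ by $\Psi_v$.
A \emph{schedule} is a finite deterministic sequence of the following steps, in any order.
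\begin{enumerate}
\item[(T)] Transport: $\xi\leftarrow F(\xi)$, where $F$ is the flow of some $f_u$ for a time $\tau\ge0$.
\item[(N)] Process noise: $\xi\leftarrow\Psi_{\eps v}(\xi)$, where $v\sim N(0,aI)$ and $a>0$.
\item[(Y)] Measurement: $y=h_j(\xi)+\eps\nu$, where $\nu\sim N(0,b^{-1}I)$ and $b>0$.
\end{enumerate}
The noises and the initial state are independent, and the filter knows the schedule.
Step (N) models an input error held over one sample.
Other fixed noise covariances can be absorbed into $\sigma_i$ and $h_j$.

The \emph{noise tensor} is $M=BB^\top$, and the \emph{information tensors} are $S_j=\tD h_j^\top\tD h_j$.
Let $\calG$ be the group generated by the flows of the $f_u$.
It acts transitively if the system is controllable.

\begin{assumption}\label{ass:rank}
At every point, some finite sum $\bar M$ of the tensors $F_*M$ is positive definite, and so is some finite sum $\bar S$ of the tensors $F^*S_j$, where $F\in\calG$.
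\end{assumption}

These are reachability and observability conditions for the linearised system.
They allow $M$ and the $S_j$ to be singular.

\subsection{Filters}

A \emph{family} consists of a manifold $\Theta$ and laws $\mu^\eps_\theta$, $\theta\in\Theta$.
On compact subsets of $\Theta$, these laws must be of Laplace type with potentials $W_\theta+o(1)$, where $W_\theta$ is independent of $\eps$ and depends smoothly on $\theta$.
The family is \emph{Kalman-size} if $\Theta$ is the bundle of all pairs $(\xi,\Sigma)$ with $\Sigma\succ0$, and $W_{\xi,\Sigma}$ has minimiser $\xi$ and Hessian $\Sigma^{-1}$ there.
Examples are the concentrated Gaussians of any connection, and Gaussians in any charts that depend smoothly on $(\xi,\Sigma)$.

A \emph{filter} in a family receives $\theta_0$, a schedule, $\eps$ and the measurements, and measurably returns $\hat\theta\in\Theta$.
The initial state has law $\mu^\eps_{\theta_0}$.
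We require only that, for each $\theta_0$ and each schedule, some compact set contains $\hat\theta$ with probability tending to one.
If $\pi$ is the exact posterior of the final state, the error is
\[
\Err(\eps)=\mathbb E\,\|\pi-\mu^\eps_{\hat\theta}\| .
\]
This bounds the mean error in the posterior probability of any region that the filter reports.
The filter has \emph{order} $r$ if $\Err=O(\eps^r)$ for every $\theta_0$ and every schedule.

For a recursive filter $\theta_0,\theta_1,\dots$, the \emph{local error} at step $k$ is the distance between $\mu^\eps_{\theta_k}$ and the exact result of applying that step to $\mu^\eps_{\theta_{k-1}}$.

\begin{lemma}\label{lem:sum}
The error $\Err$ is at most twice the sum of the expected local errors, where each measurement is drawn from the filter's own predictive law.
In particular, suppose that for each step, uniformly for $\theta_{k-1}$ in compact sets, the expected local error is $O(\eps^r)$ with $r>0$, and $\theta_k$ lies in a compact set with probability $1-O(\eps^\infty)$.
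Then the filter has order $r$.
\end{lemma}

\begin{proof}
Let $\mathbb P_k$ be the true joint law of the measurements and the current state.
Let $\mathbb P'_k$ be the law in which measurements follow the filter's predictions and the state has conditional law $\mu^\eps_{\theta_k}$.
Applying the true step to $\mathbb P_{k-1}$ and $\mathbb P'_{k-1}$ does not increase their distance.
The second resulting law has the same measurement marginal as $\mathbb P'_k$, so its distance from $\mathbb P'_k$ is the expected local error.
Sum over $k$ and use \eqref{eq:conditional}.
The same bound transfers the compactness requirement to the true law.
\end{proof}

Let $\calJ^k_\xi$ be the manifold of $k$-jets at $\xi$ of functions with a nondegenerate minimum of value zero there.
Let $\calJ^k$ be the bundle with these fibres.

\begin{proposition}\label{prop:jets}
For $k=2,3$, every system has a filter of order $k-1$ with $\Theta=\calJ^k$.
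For $k=2$ this filter is Kalman-size.
\end{proposition}

\begin{proof}
Fix a Riemannian metric and use its volume as reference measure.
Let $W_\theta$ be the polynomial with jet $\theta$ in normal coordinates, restricted to a small ball.
After each step, return the $k$-jet of the potential supplied by Lemma~\ref{lem:laplace}, including its $O(\eps^2)$ term, at its minimiser.
Lemma~\ref{lem:compare} gives a local error $O(\eps^{k-1})$, and Lemma~\ref{lem:sum} applies.
\end{proof}

\subsection{Compatible Connections}

A torsion-free connection $\nabla$ is \emph{compatible} with the system if
\begin{enumerate}
\item[(C1)] the flows of the $f_u$ preserve $\nabla$;
\item[(C2)] $\nabla M=0$;
\item[(C3)] $\langle\tD h_j[x],\nabla^2h_j(x,x)\rangle=0$ for every $j$ and every tangent vector $x$.
\end{enumerate}
Condition (C3) says that each sensor maps geodesics to curves of constant speed.
The system is \emph{locally linear} if $\calM$ has an atlas with affine transition maps in which the $f_u$ and $h_j$ are affine, $M$ is constant, and $\Psi_v(x)=x+B(x)v$ for small $v$.
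The flat connection of such an atlas is compatible.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass:rank}, exactly one of the following holds.
\begin{enumerate}
\item[(i)] There is no compatible connection.
Some Kalman-size filter has order one.
Every Kalman-size filter has $\liminf_{\eps\to0}\Err/\eps>0$ for some $\theta_0$ and some one-step schedule.
\item[(ii)] There is a compatible connection, and the system is not locally linear.
Some Kalman-size filter has order two.
Every Kalman-size filter has $\liminf_{\eps\to0}\Err/\eps^2>0$ for some $\theta_0$ and some one-step schedule.
\item[(iii)] The system is locally linear, and the Kalman filter in its affine charts has every order.
\end{enumerate}
In cases (ii) and (iii), the compatible connection is unique and is the Levi-Civita connection of a Riemannian metric.
If in addition $\calG$ is transitive, then $\calM$ is a homogeneous space of a finite-dimensional Lie group $\grpG$.
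After extending the input space to $\gothg$, the system is then equivariant and has a lift that is independent of the state.
\end{theorem}

\section{Necessity of Symmetry}
\label{sec:necessity}

Assumption~\ref{ass:rank} is in force throughout this section.

\subsection{Limit Potentials}

By Lemma~\ref{lem:laplace}, the posterior is of Laplace type outside an event of probability $O(\eps^\infty)$.
Its potential converges to a deterministic \emph{limit potential}.
This is obtained from $W_{\theta_0}$ by the rules
\begin{equation}\label{eq:limit}
W\circ F^{-1},\qquad
\min_v\Big\{W\circ\Psi_v^{-1}+\frac{|v|^2}{2a}\Big\},\qquad
W+\frac b2|h_j-h_j(\xi)|^2
\end{equation}
for (T), (N) and (Y) respectively, where $\xi$ is the current minimiser.
Substituting $v=av'$ shows that the second rule is smooth at $a=0$, with derivative $-\frac12M(\td W,\td W)$.

\begin{lemma}\label{lem:closure}
Suppose that $\liminf\Err/\eps^r=0$ for a given filter, prior and schedule.
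Then the $(r+2)$-jet of the limit potential at its minimiser is the jet of some $W_\theta$.
\end{lemma}

\begin{proof}
Take a sequence of $\eps$ along which $\Err=o(\eps^r)$.
By Markov's inequality, we can choose measurements along a subsequence for which the posterior potential converges to the limit potential, $\hat\theta$ converges to some $\theta$, and $\|\pi-\mu^\eps_{\hat\theta}\|=o(\eps^r)$.
The two minimisers must then merge.
Lemma~\ref{lem:compare} gives $\Delta_r=o(\eps^r)$, so the derivatives of orders $1,\dots,r+2$ agree in the limit.
\end{proof}

In coordinates centred at the minimiser, let $K(p)=\max_x\{p\cdot x-W(x)\}$ be the local Legendre transform.
Its Hessian at zero is $\Sigma=\tD^2W(0)^{-1}$, and the $k$-jets of $K$ and $W$ determine each other.

\begin{lemma}\label{lem:noise}
With all coefficients evaluated at the minimiser, step (N) gives
\begin{equation}\label{eq:K3}
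K^+(p)=K(p)+\frac a2M(p,p)+\frac a2\,\tD M\big[(\Sigma+\tfrac a2M)p\big](p,p)+O(|p|^4).
\end{equation}
If $M$ is constant in the chart, then
\begin{equation}\label{eq:K4}
K^+(p)=K(p)+\frac a2M(p,p)-\frac{a^3}{24}\big|\tD B[Mp]^\top p\big|^2+O(|p|^5).
\end{equation}
\end{lemma}

\begin{proof}
The value $K^+(p)$ is the local maximum over $(x,v)$ of $p\cdot\Psi_v(x)-W(x)-|v|^2/(2a)$.
Put $x_t=\Psi_{tv}(x)$, $w_t=B(x_t)^\top p$ and $\bar w=\int_0^1w_t\,\td t$.
Then $p\cdot\Psi_v(x)=p\cdot x+v\cdot\bar w$.
For small $p$, we may use $v'=v-a\bar w$ as a variable in place of $v$.
The objective becomes
\[
p\cdot x-W(x)-\frac{|v'|^2}{2a}+\frac a2M_0(p,p)
+\frac a2\int_0^1\Big((M_{x_t}-M_0)(p,p)-|w_t-\bar w|^2\Big)\td t .
\]
The integral vanishes to order $d=3$ in $(x,v',p)$, and to order $d=4$ if $M$ is constant.
It changes the maximum by its value at the unperturbed maximiser, up to $O(|p|^{2d-2})$.
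At that point $x=\Sigma p+O(|p|^2)$ and $v'=0$, so
\[
x_t=(\Sigma+taM)p+O(|p|^2),\qquad
w_t-\bar w=a(t-\tfrac12)\tD B[Mp]^\top p+O(|p|^3).
\]
Integration in $t$ gives both formulas.
\end{proof}

\subsection{A Poisson Algebra}

Fix $r\in\{1,2\}$ and $\xi\in\calM$, and put $k=r+2$.
Consider Taylor series at $(\xi,0)\in\tT^*\calM$ that vanish to order at least two in the coordinates $(x,p)$, modulo terms of order $k+1$.
They form a Lie algebra under $\{P,Q\}=P_p\cdot Q_x-P_x\cdot Q_p$.
Let $\gothl^r_\xi$ be the subalgebra generated by
\[
P^F=\tfrac12(F_*M)_x(p,p),\qquad
Q^{F,j}=\tfrac12|h_j(F(x))-h_j(F(\xi))|^2,\qquad F\in\calG .
\]
We call $\gothl^r_\xi$ \emph{faithful} if none of its nonzero elements has zero quadratic part.

Each series $P$ defines a vector field $X_P$ on $\calJ^k_\xi$, whose value at $W$ is the $k$-jet of $P(x,\td W(x))$.
This depends only on the $k$-jet of $W$, since $P_p$ vanishes at the origin.
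The derivative of $X_Q$ along $X_P$ is $Q_p\cdot(P_x+\tD^2W\,P_p)$, and therefore
\begin{equation}\label{eq:bracket}
[X_P,X_Q]=-X_{\{P,Q\}} .
\end{equation}

We say that a filter \emph{beats order $r$} if $\liminf\Err/\eps^r=0$ for every $\theta_0$ and every one-step schedule.

\begin{lemma}\label{lem:faithful}
Suppose that a Kalman-size filter beats order $r$, and let $\calV_\xi\subset\calJ^k_\xi$ be the set of jets of its potentials $W_{\xi,\Sigma}$.
For every $\xi$, the fields $X_P$ with $P\in\gothl^r_\xi$ are tangent to $\calV_\xi$, and $\gothl^r_\xi$ is faithful.
\end{lemma}

\begin{proof}
The union $\calV$ of the $\calV_\xi$ is a smooth graph over $\calJ^2$.
By Lemma~\ref{lem:closure}, each rule \eqref{eq:limit} maps $\calV$ into itself.
A transport step is bijective on $\calJ^2$, so it maps $\calV$ onto itself.
Hence $\calV$ is $\calG$-invariant.
Differentiating the other two rules at $a=0$ and $b=0$ gives tangency for $P^{\mathrm{id}}$ and $Q^{\mathrm{id},j}$.
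Invariance gives it for all generators, and \eqref{eq:bracket} gives it for all of $\gothl^r_\xi$.

If $P\in\gothl^r_\xi$ has zero quadratic part, then $X_P$ does not change the Hessian.
As it is tangent to a graph over the Hessians, it vanishes on $\calV_\xi$.
If $P\ne0$, its lowest homogeneous part $P_d$ therefore satisfies $P_d(x,Hx)=0$ for all $x$ and all $H\succ0$.
The pairs $(x,Hx)$ fill the open set $\{p\cdot x>0\}$, so $P_d=0$, a contradiction.
\end{proof}

The next lemma is the central step.
Noise and measurements together generate a dilation, and the coordinates that linearise this dilation simplify all the generators at once.

\begin{lemma}\label{lem:euler}
If $\gothl^r_\xi$ is faithful, there are coordinates centred at $\xi$ in which $p\cdot x\in\gothl^r_\xi$ and every generator is quadratic modulo terms of order $k+1$.
\end{lemma}

\begin{proof}
Choose sums of generators $\bar P=\frac12\bar M_x(p,p)$ and $\bar Q=\bar Q(x)$ whose quadratic parts have positive definite matrices $\bar M$ and $\bar S$.
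Define $Q_0=\bar Q$ and $Q_{i+1}=\{\{\bar P,\bar Q\},Q_i\}$.
Each $Q_i$ is a function of $x$ alone, with Hessian $2^i\bar S(\bar M\bar S)^i$.
Thus $\{\bar P,Q_i\}=p\cdot Z_i(x)$ for a vector field $Z_i$ with linear part $2^i(\bar M\bar S)^{i+1}$.
Since $\bar M\bar S$ is invertible, the Cayley--Hamilton theorem expresses $I$ as a linear combination of its positive powers.
Hence $\gothl^r_\xi$ contains $p\cdot Z(x)$ with $Z(x)=x+O(|x|^2)$.

A term $Z^{(d)}$ of degree $d\ge2$ is removed, without changing lower terms, by the coordinate change $x\mapsto x-Z^{(d)}(x)/(d-1)$.
After finitely many such changes, $p\cdot Z=p\cdot x$ modulo order $k+1$.
Now
\[
\{p\cdot x,\,x^\alpha p^\beta\}=(|\alpha|-|\beta|)\,x^\alpha p^\beta .
\]
The elements $\{p\cdot x,P^F\}+2P^F$ and $\{p\cdot x,Q^{F,j}\}-2Q^{F,j}$ have zero quadratic part, so they vanish.
Each of them contains every higher term of the corresponding generator, multiplied by a positive integer.
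\end{proof}

\subsection{Recovering the Geometry}

\begin{proposition}\label{prop:connection}
If $\gothl^r_\xi$ is faithful at every $\xi$, where $r=1$ or $2$, then a compatible connection exists.
Its Christoffel symbols vanish at $\xi$ in the coordinates of Lemma~\ref{lem:euler}.
\end{proposition}

\begin{proof}
Define $\nabla$ at each $\xi$ by setting its symbols to zero in those coordinates.
The generators have no cubic terms, which gives $\nabla(F_*M)=0$ for all $F\in\calG$, and (C3).
Near any given point, a fixed sum $\bar M$ is positive definite.
The only torsion-free symbols that annihilate $\bar M$ at a point are the Levi-Civita symbols of $\bar M^{-1}$.
Thus $\nabla$ is smooth, and is the unique torsion-free connection that makes every $F_*M$ parallel.
The group $\calG$ permutes these tensors, so it preserves $\nabla$.
\end{proof}

\begin{proposition}\label{prop:shape}
If a Kalman-size filter beats order one, then its potentials $W_{\xi,\Sigma}$ have no cubic term in the normal coordinates at $\xi$ of the connection in Proposition~\ref{prop:connection}.
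\end{proposition}

\begin{proof}
Normal coordinates agree with those of Lemma~\ref{lem:euler} up to $O(|x|^3)$, so we may use the latter.
Let $T(H)$ be the cubic term at Hessian $H$.
Tangency of $X_{\bar Q}$ gives $T(H+\bar S)=T(H)$.
The flow of $X_{p\cdot x}$ is $W(x)\mapsto W(e^sx)$, so $T(tH)=t^{3/2}T(H)$ for $t>0$.
Hence $T(\bar S+tH)=t^{3/2}T(H)$.
The left side is smooth at $t=0$, which forces $T(H)=0$.
\end{proof}

\begin{proposition}\label{prop:linear}
If a Kalman-size filter beats order two, then the system is locally linear.
\end{proposition}

\begin{proof}
Apply Lemmas~\ref{lem:faithful} and~\ref{lem:euler} with $r=2$, and let $\nabla$ be the resulting connection.
At each point there are coordinates in which $\bar M$ is constant up to $O(|x|^3)$.
Hence $\nabla$ is flat, and its geodesics from that point have the form $tx+O(t^4)$.

Let $c(t)$ be the image of such a geodesic under $h_j$.
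Since $Q^{\mathrm{id},j}$ has no terms of degree three or four, $|c(t)-c(0)|^2=t^2|c'(0)|^2+O(t^5)$.
The coefficient of $t^4$ gives $\frac14|c''|^2+\frac13\langle c',c'''\rangle=0$ at $t=0$.
By (C3), $|c'|$ is constant, so $\langle c',c'''\rangle=-|c''|^2$.
It follows that $c''(0)=0$.
Thus, in the affine charts of $\nabla$, the $h_j$ are affine.
By (C1) and (C2), the $f_u$ are affine and $M$ is constant.

In such a chart, the flow of $-X_{P^{\mathrm{id}}}$ is $K\mapsto K+\frac a2M(p,p)$.
It preserves $\calV_\xi$, as does step (N).
The two produce the same Hessian, and hence the same $4$-jet.
By \eqref{eq:K4}, $\tD B[Mp]^\top p=0$ at every point and for every $p$.
Choose the chart so that $M=\operatorname{diag}(I_s,0)$.
Each $\sigma_i$ is then tangent to the planes parallel to $\R^s\times\{0\}$, and is a Euclidean Killing field $c_i+\Omega_ix$ on each plane.
Since $\sum_i|\sigma_i|^2=s$ is constant, every $\Omega_i$ vanishes.
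So $B$ is constant along these planes, and $\Psi_v(x)=x+B(x)v$.
\end{proof}

\section{The Second-Order Filter}
\label{sec:filter}

Given a connection $\nabla$, the \emph{geometric filter} reports $N^\eps_\nabla(\hat\xi,\Sigma)$.
For step (T), it sets $\hat\xi^+=F(\hat\xi)$ and $\Sigma^+=\tD F\,\Sigma\,\tD F^\top$.
For the other steps, with $C=\tD h_j(\hat\xi)$ and $\tilde y=y-h_j(\hat\xi)$, it computes
\begin{align}
\text{(N)}\qquad&\Sigma'=\Sigma+aM,&\delta&=\tfrac12\eps^2a\textstyle\sum_i\nabla_{\sigma_i}\sigma_i,\label{eq:N}\\
\text{(Y)}\qquad&\Sigma'=\big(\Sigma^{-1}+bC^\top C-b\langle\tilde y,\nabla^2h_j\rangle\big)^{-1},&\delta&=b\Sigma'C^\top\tilde y.\label{eq:Y}
\end{align}
It then resets to $\hat\xi^+=\Exp_{\hat\xi}\delta$ and $\Sigma^+=\Pi\Sigma'\Pi^\top$.
If these expressions are undefined or $\Sigma'$ is not positive definite, the state is left unchanged.
Equation \eqref{eq:Y} is a Newton step in normal coordinates.

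\begin{theorem}\label{thm:upper}
If $\nabla$ is compatible, the geometric filter has order two.
This remains true if, in step (Y), $\delta$ is changed by $O(|\tilde y|^3)$ and $\Sigma^+$ by $O(|\tilde y|^2)$, locally uniformly in the filter state.
\end{theorem}

\begin{proof}
We check the hypotheses of Lemma~\ref{lem:sum} in normal coordinates at $\hat\xi$.
There the prior potential is exactly $\frac12x^\top\Sigma^{-1}x$.
Affine maps commute with $\Exp$, so step (T) has local error $O(\eps^\infty)$.

For step (N), condition (C2) gives $\tD M(0)=0$.
By \eqref{eq:K3}, the new limit potential is $\frac12x^\top(\Sigma')^{-1}x+O(|x|^4)$.
The actual potential differs from it by $O(\eps^2)$.
At its minimiser $x_*=O(\eps^2)$, the Hessian is therefore $(\Sigma')^{-1}+O(\eps^2)$ and the third derivative is $O(\eps^2)$.
By Lemma~\ref{lem:compare}, the law is within $O(\eps^2)$ of $N(x_*,\eps^2\Sigma')$ and has mean $x_*+O(\eps^3)$.
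On the other hand,
\[
\Psi_v(x)=x+Bv+\tD B[x]v+\tfrac12\tD B[Bv]v+O\big((|x|+|v|)^3\big)
\]
shows that the mean is $\delta+O(\eps^3)$, with $\delta$ as in \eqref{eq:N}.
So the law is within $O(\eps^2)$ of $N(\delta,\eps^2\Sigma')$.
Lemma~\ref{lem:reset} completes this step.

For step (Y), expansion of the posterior potential gives, up to a constant,
\[
\tfrac12(x-\delta)^\top(\Sigma')^{-1}(x-\delta)
+\tfrac b2\langle Cx,\nabla^2h_j(x,x)\rangle+O\big((|x|+|\tilde y|)^4\big),
\]
with a remainder that is smooth in $(x,\tilde y)$.
The cubic term vanishes by (C3).
Apply Lemma~\ref{lem:compare} at $x=\delta$, and then Lemma~\ref{lem:reset}.
The local error is $O(\eps^2+|\tilde y|^2+|\tilde y|^3/\eps)$, and the permitted changes contribute terms of the same size.
By Lemma~\ref{lem:laplace}(b), the expectation is $O(\eps^2)$ and the new state lies in a compact set with probability $1-O(\eps^\infty)$.
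\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bounds in (i) and (ii) are Proposition~\ref{prop:jets} and Theorem~\ref{thm:upper}.
In case (iii), each step is linear and Gaussian within a chart, so the local errors are $O(\eps^\infty)$.
The lower bound in (i) follows from Lemma~\ref{lem:faithful} and Proposition~\ref{prop:connection}.
The lower bound in (ii) is Proposition~\ref{prop:linear}.

A compatible connection makes every $F_*M$ parallel.
A sum $\bar M$ that is positive definite at one point is then positive definite everywhere, and $\nabla$ is the Levi-Civita connection of $\bar M^{-1}$.
This proves uniqueness.

The affine transformations of a connected manifold with a connection form a Lie group \cite[Vol.~I, Ch.~VI]{kn}.
Its identity component $\grpG$ contains $\calG$ and acts on the right by $\phi(X,\xi)=X^{-1}(\xi)$.
Every $f_u$ is one of the fields
\begin{equation}\label{eq:fundamental}
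f_U(\xi)=\tfrac{\td}{\td t}\big|_{0}\,\phi(\exp tU,\xi),\qquad U\in\gothg .
\end{equation}
These satisfy $\tD\phi_Xf_U=f_{\Ad_{X^{-1}}U}\circ\phi_X$.
Thus the extended system is equivariant in the sense of \cite{eqf}, with lift $\Lambda(\xi,U)=U$.
\end{proof}

\subsection{Specialisation to the EqF$^\star$}
\label{sec:eqf}

Let a compact connected group $\grpG$ act transitively on the right by $\phi$, and fix an $\Ad$-invariant inner product on $\gothg$.
Choose an origin $\xi^\circ$ with stabiliser algebra $\gothk$, and put $\gothm=\gothk^\perp$.
We consider the dynamics \eqref{eq:fundamental}.
The noise is \emph{isotropic}: the $\sigma_i$ are the fields \eqref{eq:fundamental} of an orthonormal basis of $\gothg$.
Each sensor is \emph{orthogonally equivariant}: $h(\phi(X,\xi))=\rho_Xh(\xi)$ for an orthogonal linear right action $\rho$.

The filter state is $\hat X\in\grpG$ together with a covariance $\Sigma$ on $\gothm$.
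It represents the law of $\phi(\exp(\eps Z)\hat X,\xi^\circ)$, where $Z\sim N(0,\Sigma)$.
Let $\hat y$ be the predicted output.
For $x\in\gothm$, let $\Omega_x$ be the skew-symmetric generator of $t\mapsto\rho_{\exp(t\Ad_{\hat X^{-1}}x)}$.
The standard and equivariant output matrices of \cite{eqf} are
\[
Cx=\Omega_x\hat y,\qquad C^\star x=\tfrac12\Omega_x(y+\hat y).
\]
The sampled EqF$^\star$ sets $\hat X^+=\hat X\exp(\tau U)$ in step (T), and $\Sigma^+=\Sigma+aI$ in step (N).
With the Levi-Civita reset, its step (Y) is
\begin{equation}\label{eq:eqf}
\begin{aligned}
\Sigma'&=(\Sigma^{-1}+bC^{\star\top}C^\star)^{-1},&\delta&=b\Sigma'C^{\star\top}\tilde y,\\
\hat X^+&=\exp(\delta)\hat X,&\Sigma^+&=J\Sigma'J^\top,\qquad Jx=x+\tfrac12[\delta,x]_\gothm .
\end{aligned}
\end{equation}
These equations are unchanged by $(\hat X,x)\mapsto(k\hat X,\Ad_kx)$ for $k$ in the stabiliser, so they define a Kalman-size filter.

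\begin{corollary}\label{cor:eqf}
In this setting, the filter \eqref{eq:eqf} has order two.
If $[\gothm,\gothm]\subset\gothk$, then $J=I$ and no covariance reset is needed.
\end{corollary}

\begin{proof}
The tensor $M$ is the inverse of the normal homogeneous metric, and $\grpG$ acts by isometries.
Thus the Levi-Civita connection satisfies (C1) and (C2).
Its geodesics are $t\mapsto\phi(\exp(tx)\hat X,\xi^\circ)$ with $x\in\gothm$ \cite[Vol.~II, Ch.~X]{kn}.
The output along such a curve is $e^{t\Omega_x}\hat y$, which has constant speed.
This gives (C3) and $\nabla^2h(x,x)=\Omega_x^2\hat y$.
The invariant field $\sum_i\nabla_{\sigma_i}\sigma_i$ is zero, as one sees at $\xi^\circ$ in a basis adapted to $\gothk\oplus\gothm$.
So steps (T) and (N) are those of the geometric filter.

Since $\Omega_x$ is skew-symmetric, $C^{\star\top}\tilde y=C^\top\tilde y$ and
\[
|C^\star x|^2=|Cx|^2-\langle\tilde y,\nabla^2h(x,x)\rangle+\tfrac14|\Omega_x\tilde y|^2 .
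\]
Hence $\Sigma'$ and $\delta$ agree with \eqref{eq:Y} up to $O(|\tilde y|^2)$ and $O(|\tilde y|^3)$ respectively.

Finally, $\log(\exp(\delta+x)\exp(-\delta))=x+\frac12[\delta,x]$ up to third-order terms.
To the same order, the $\gothk$-component factors out on the left, where it fixes $\xi^\circ$.
Comparison with \eqref{eq:transition} gives $J=\Pi+O(|\delta|^2)$ in the frames defined by $\hat X$ and $\hat X^+$.
Theorem~\ref{thm:upper} applies.
\end{proof}

\subsection{Choice of Connection}

\begin{theorem}\label{thm:connection}
Suppose that Assumption~\ref{ass:rank} holds, that $\nabla$ is compatible, and that at each point some $\tD h_j$ is nonzero.
Run the geometric filter with an arbitrary connection $\nabla'$, multiplying the Hessian term in \eqref{eq:Y} by $s\in\{0,1\}$.
This filter has order two if and only if
\[
\nabla'=\nabla\qquad\text{and}\qquad(1-s)\nabla^2h_j=0\ \text{ for all }j.
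\]
Otherwise, $\liminf\Err/\eps>0$ for some prior and some one-step schedule.
\end{theorem}

\begin{proof}
Sufficiency is Theorem~\ref{thm:upper}.
Conversely, suppose that the filter beats order one, and put $\Gamma=\nabla'-\nabla$.
In $\nabla$-normal coordinates, its potential has cubic term $\frac12x^\top\Sigma^{-1}\Gamma(x,x)$.
By Proposition~\ref{prop:shape}, this vanishes for every $\Sigma$, so $\Gamma(x,x)=0$.
Thus $\Gamma=\frac12\Tor$, where $\Tor$ is the torsion of $\nabla'$.
The connections have the same geodesics, and their transports satisfy $\Pi'=\Pi(I-\frac12\Tor(\delta,\cdot))+O(|\delta|^2)$.

Consider one step (Y), and write $H=\Sigma^{-1}+bC^\top C$, $c=bC^\top\tilde y$ and $\delta=H^{-1}c$.
The estimate differs from that of the second-order filter by $O(|\tilde y|^2)$.
Up to $O(|\tilde y|^2)$, the information matrices differ by the quadratic form
\[
D_{\tilde y}(x)=(1-s)\,b\langle\tilde y,\nabla^2h_j(x,x)\rangle+x^\top H\Tor(\delta,x).
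\]
This is linear in $\tilde y$, and $\tilde y/\eps$ has a nondegenerate Gaussian limit.
The $k=2$ term in Lemma~\ref{lem:compare} therefore forces $D_{\tilde y}=0$ for all $\tilde y$.
By varying $\Sigma$ and $b$, we may take any $H\succ0$.

Suppose that $C\ne0$.
Whenever $c\cdot\delta>0$, there is $H\succ0$ with $H\delta=c$.
Taking $x=\delta$ gives $(1-s)\langle\tilde y,\nabla^2h_j(\delta,\delta)\rangle=0$ on a nonempty open set of $(\tilde y,\delta)$.
So $(1-s)\nabla^2h_j=0$ wherever $\tD h_j\ne0$.
This extends to the closure of that set, and $h_j$ is locally constant outside the closure.

We are left with $x^\top H\Tor(\delta,x)=0$.
Replacing $H$ by $H+\alpha\alpha^\top$, where $\alpha\cdot\delta=0$, gives $(\alpha\cdot x)(\alpha\cdot\Tor(\delta,x))=0$.
Hence $\Tor(\delta,x)=\ell(x)\delta$ for a linear form $\ell$.
Then $(c\cdot x)\ell(x)=0$, so $\ell=0$.
Since $\delta$ ranges over an open half-space, $\Tor=0$.
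\end{proof}

\section{Filters with More Parameters}
\label{sec:memory}

An EqF can use a group much larger than the state space, and need not be Kalman-size.
The next result bounds what this can achieve.
Note that $\dim\calJ^3=\binom{m+3}{3}-1$.

\begin{theorem}\label{thm:memory}
Suppose that the system is real analytic, that Assumption~\ref{ass:rank} holds, that $\calG$ is transitive, and that no compatible connection exists.
Suppose also that at some $\xi$ there is a subspace $U\subset\tT_\xi\calM$ such that
\begin{enumerate}
\item[(a)] $zz^\top\in\operatorname{span}\{(F_*M)_\xi:F\in\calG\}$ for every $z\in U$;
\item[(b)] the covectors $(F^*S_j)z$, with $z\in U$, $F\in\calG$ and $j$ arbitrary, span $\tT^*_\xi\calM$.
\end{enumerate}
If a filter satisfies $\liminf\Err/\eps=0$ for one $\theta_0$ and every schedule, then $\dim\Theta\ge\binom{m+3}{3}-1$.
Some filter of order two attains equality.
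\end{theorem}

\begin{proof}
Equality is attained by Proposition~\ref{prop:jets}.
For the lower bound, we first show that every quadratic polynomial in $(x,p)$ is the quadratic part of an element of $\gothl^1_\xi$.

Let $\calA$ be the space of symmetric tensors $A$ for which $\frac12A(p,p)$ is such a quadratic part.
Taking two brackets shows that $ASA'+A'SA\in\calA$ whenever $A,A'\in\calA$ and $S$ is a sum of tensors $F^*S_j$.
Let $U'\supset U$ be a maximal subspace with $zz^\top\in\calA$ for all $z\in U'$.
For $L=\bar MS$, the map $A\mapsto LA+AL^\top$ preserves $\calA$.
So $z'z'^\top\in\calA$ for all $z'\in e^{tL}U'$.
For $z\in U'$ and such $z'$, it follows that
\[
(z^\top\bar Sz')(zz'^\top+z'z^\top)\in\calA .
\]
For small $t$, the scalar factor is nonzero on a dense set of pairs.
Thus $\calA$ contains all symmetric tensors on $U'+e^{tL}U'$.
Maximality gives $LU'\subset U'$, and (b) then gives $U'=\tT_\xi\calM$.
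Take coordinates with $\bar S=I$.
Brackets with $\frac12|x|^2$ give $p\cdot Ax$ for every symmetric $A$, and their commutators give the skew-symmetric $A$.
A further bracket with $\frac12|x|^2$ gives every quadratic form in $x$.

By Proposition~\ref{prop:connection}, $\gothl^1$ fails to be faithful at some point.
By transitivity, it fails at $\xi$.
Its elements with zero quadratic part form a nonzero space of cubics that is invariant under brackets with all quadratics.
The quadratics form $\mathfrak{sp}(2m,\R)$, which acts irreducibly on the homogeneous cubics on $\R^{2m}$.
Therefore $\gothl^1_\xi$ contains all cubics and all quadratics.
In particular, the fields $X_P$ span every tangent space of $\calJ^3_\xi$.

On $\calJ^3$, the three rules \eqref{eq:limit} are forward flows of analytic vector fields; for (N) this follows from \eqref{eq:K3}.
We use three standard results \cite[Ch.~2--3]{jurdjevic}.
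Orbits of a family of vector fields are immersed submanifolds, with tangent spaces spanned by the images of the fields under the generated group (Sussmann).
For analytic fields, these spaces are also spanned by iterated brackets (Nagano).
If the brackets have full rank, every forward reachable set has interior points (Krener).

Here every orbit projects submersively onto $\calM$, by transitivity.
It is tangent to all the fields $X_P$ above $\xi$, so it is open.
Hence the jets of limit potentials reachable from $W_{\theta_0}$ contain an open subset of $\calJ^3$.
By Lemma~\ref{lem:closure}, this set lies in the image of a smooth map from $\Theta$.
Sard's theorem gives $\dim\Theta\ge\dim\calJ^3$.
\end{proof}

\section{Examples Revisited}
\label{sec:examples}

The following test excludes a compatible connection.
By (C1) and (C2), linear combinations of the tensors $F_*M$ would be parallel, as would their Lie derivatives along one-parameter subgroups of $\calG$.
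The image of a parallel tensor is a parallel distribution, and it is involutive because there is no torsion.

\subsection{Single Bearing Estimation}

The system $\dot\eta=-\Omega^\times\eta$, $h(\eta)=\eta$, with isotropic gyroscope noise, falls under \S\ref{sec:eqf} and has $J=I$.
The sampled EqF$^\star$ therefore has order two without any reset.
The sphere is curved, so this is case (ii) of Theorem~\ref{thm:main}, and no Kalman-size filter has higher order.

The ordinary EqF is the case $s=0$ of Theorem~\ref{thm:connection}, and it does not beat order one.
Nor does any Kalman-size filter whose laws are Gaussian in one fixed chart for all estimates in an open set.
Indeed, Proposition~\ref{prop:shape} would make the sphere flat on that set.

\subsection{Attitude Estimation}

Let $\dot R=R\Omega^\times$ on $\SO(3)$, with $h(R)=(R^\top d_1,R^\top d_2)$ for independent vectors $d_1,d_2$.
Write $E_i(R)=R\mathbf e_i^\times$.
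With isotropic gyroscope noise, this is again case (ii), and \eqref{eq:eqf} has order two with $J=I+\frac12\delta^\times$.
Omitting the reset amounts to using a flat connection with torsion, so it loses an order by Theorem~\ref{thm:connection}.

Now let the gyroscope covariance be positive definite but not scalar.
Its conjugates by rotations span all symmetric matrices, since the traceless ones form an irreducible representation.
The image of $E_1\otimes E_1+E_2\otimes E_2$ is not involutive, so there is no compatible connection.
Theorem~\ref{thm:memory} applies with $U=\tT_R\SO(3)$.
Order two then needs $19$ parameters, where $9$ sufficed in the isotropic case.

\subsection{Position-Aided Inertial Navigation}

Consider
\[
\dot R=R\Omega^\times,\qquad\dot{\mathbf v}=R\alpha+\mathbf g,\qquad\dot{\mathbf p}=\mathbf v,\qquad h=\mathbf p,
\]
with inputs $\Omega,\alpha\in\R^3$.
Put $E_i=(R\mathbf e_i^\times,0,0)$, $A_\alpha=(0,R\alpha,0)$ and $A'_c=(0,0,Rc)$.
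The noise fields are $\gamma E_i$ and $\gamma'A_{\mathbf e_i}$, with $\gamma>0$ and $\gamma'\ge0$.
The $f_u$ generate the ten-dimensional Lie algebra spanned by the drift and the fields $E_i,A_\alpha,A'_c$.
The group $\calG$ is the corresponding connected group, and it is transitive.

Since $[A_\alpha,E_i]=A_{\alpha\times\mathbf e_i}$, the Lie derivatives of $M$ are
\[
\mathcal L_{A_\alpha}M=\gamma^2\sum_i\big(E_i\otimes A_{\alpha\times\mathbf e_i}+A_{\alpha\times\mathbf e_i}\otimes E_i\big),\qquad
\mathcal L_{A_\alpha}^2M=2\gamma^2\sum_iA_{\alpha\times\mathbf e_i}\otimes A_{\alpha\times\mathbf e_i}.
\]
For $\alpha=\mathbf e_3$, the first has image spanned by $E_1,E_2,A_{\mathbf e_1},A_{\mathbf e_2}$.
This is not involutive, so there is no compatible connection.

The second is $2\gamma^2R(|\alpha|^2I-\alpha\alpha^\top)R^\top$ in the velocity block.
These matrices span all symmetric matrices, so condition (a) of Theorem~\ref{thm:memory} holds for the space $U$ of velocity directions.
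The same computation with $A'_c$ gives the position block.
Together with $M$, these tensors have no common kernel, which proves the first part of Assumption~\ref{ass:rank}.

Up to constants, the functions $h\circ F$ include $\mathbf p+t\mathbf v+Rc$ for all $t$ and $c$.
For a velocity direction $z$, one obtains $(F^*S)z=t\,\td\langle z,\mathbf p+t\mathbf v+Rc\rangle$.
These covectors span the cotangent space.
This proves (b) and the second part of Assumption~\ref{ass:rank}.

\begin{corollary}
For this system, the least dimension of a family that supports a filter of order two is $219$.
An EqF whose law is determined smoothly by $\hat X\in\grpG$ and a $9\times9$ covariance cannot have order two if $\dim\grpG<174$, whatever its action, lift, chart or update rule.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:memory} with $m=9$, and note that the EqF has $\dim\Theta=\dim\grpG+45$.
\end{proof}

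\section{Conclusion}

For sampled-data systems with small noise, this paper has established the following.
\begin{itemize}
\item Under Assumption~\ref{ass:rank}, the best order of a Kalman-size filter is one, two or infinite.
Order two is attainable exactly when a compatible connection exists, and for controllable systems this implies equivariance.
\item For compact groups with isotropic noise and orthogonally equivariant outputs, the EqF$^\star$ with the Levi-Civita reset has order two.
Under the hypotheses of Theorem~\ref{thm:connection}, no other connection can replace it.
\item Equivariance alone does not suffice.
Under the hypotheses of Theorem~\ref{thm:memory}, which cover position-aided inertial navigation, order two costs as many extra parameters as a full symmetric cubic tensor.
\end{itemize}
These results concern orders of approximation as $\eps\to0$.
They do not compare the constants of first-order filters or address large initial errors, and a good symmetry may help with both.

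\appendix
\section{Long Horizons}
\label{sec:long}

\begin{theorem}
Let $\nabla$ be compatible and $\calM$ compact.
Suppose that $M\succ0$, that the flows are isometries of $M^{-1}$, and that the sensor $h$ is an immersion.
Fix $\theta_0$ and a compact interval $[a_0,a_1]\subset(0,\infty)$.
There are $c,c'>0$ such that, for small $\eps$, the geometric filter satisfies
\[
\Err\le c'\eps^2\log(1/\eps)
\]
on every schedule of $n\le\exp(c/\eps^2)$ cycles (T), (N), (Y) with arbitrary inputs and $a,b\in[a_0,a_1]$.
In the setting of \S\ref{sec:eqf} with $h$ an immersion, the same holds for \eqref{eq:eqf}.
\end{theorem}

\begin{proof}
Use orthonormal frames, so that $M=I$.
All bounds below are uniform because $\calM$ and its isometry group are compact.

\emph{Short windows.}
Choose $s_1$ with $\Sigma_0\preceq s_1I$ and $a_0\tD h^\top\tD h\succeq2s_1^{-1}I$ everywhere.
There is $s_0>0$, with $s_0I\preceq\Sigma_0$, such that a cycle with sufficiently small residual maps $0\preceq\Sigma\preceq s_1I$ into $s_0I\preceq\Sigma\preceq s_1I$.
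The local estimates of Theorem~\ref{thm:upper} are therefore uniform.
By Lemma~\ref{lem:sum}, the error after $L=O(\log(1/\eps))$ cycles is $O(L\eps^2)$.
This also holds from an exactly known initial state, with $\Sigma=0$.
In that case the first noise step is the submersion $v\mapsto\Psi_v(\xi)$, and the proof of \eqref{eq:K3} applies with $x=0$ and $K=0$.

\emph{Contraction.}
Represent the filter state by $(e,\Sigma)$, where $e=\Exp_\xi^{-1}\hat\xi$ and $\Sigma$ is transported to the true state $\xi$.
Carry the frame along the true trajectory by $\tD F$ and by parallel transport along the noise flow.
One cycle is then a smooth map of $(e,\Sigma)$ and $\omega=(\eps v,\eps\nu,\eps^2)$.
At $e=0$ and $\omega=0$, it has $e^+=0$ and $\Sigma^+=((\Sigma+aI)^{-1}+bC^\top C)^{-1}$.
Its differential there is
\[
\td e^+=\Phi\,\td e,\qquad
\td\Sigma^+=\Phi\,\td\Sigma\,\Phi^\top+O(|\td e|),\qquad
\Phi=\Sigma^+(\Sigma+aI)^{-1}.
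\]
With $\lambda^2=s_1/(s_1+a_0)$, one has $\Phi\Sigma\Phi^\top\preceq\lambda^2\Sigma^+(\Sigma+aI)^{-1}\Sigma^+\preceq\lambda^2\Sigma^+$.
For small $\beta>0$, the differential thus strictly contracts the norm
\[
|\Sigma^{-1/2}\td e|+\beta\,|\Sigma^{-1/2}\,\td\Sigma\,\Sigma^{-1/2}|_{\mathrm{op}} .
\]
By continuity, it contracts by a fixed factor $\lambda'<1$ on the convex set
\[
\mathcal D=\{(e,\Sigma):e^\top\Sigma^{-1}e\le\varrho^2,\ s_0I\preceq\Sigma\preceq s_1I\},
\]
provided that $|\omega|\le\varrho'$ and $\varrho,\varrho'$ are small.
Also $|(\Sigma^+)^{-1/2}e^+|\le\lambda|\Sigma^{-1/2}e|+O(|e|^2+|\omega|)$.
Choosing $\varrho$ small and then $\varrho'$ smaller makes $\mathcal D$ invariant.
Following the segment between two states in $\mathcal D$ shows that runs with the same data differ by $O(\lambda'^L)$ after $L$ cycles.
For some $c''>0$, the initial state lies in $\mathcal D$ and $|\omega|\le\varrho'$ in all $n$ cycles, except with probability $O(ne^{-c''/\eps^2})$.

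\emph{Comparison.}
Choose $L=O(\log(1/\eps))$ with $\lambda'^L\le\eps^3$.
The case $n\le L$ is already proved.
For $n>L$, let $\pi'$ be the posterior given both the measurements and the true state $\xi_{n-L}$.
Let $\theta'$ be the output of the filter restarted from $(\xi_{n-L},0)$.
By the Markov property and the first step, $\mathbb E\|\pi'-\mu^\eps_{\theta'}\|=O(L\eps^2)$.

Outside the exceptional event, the restarted filter enters $\mathcal D$ after one cycle, so $\theta'$ and $\hat\theta$ differ by $O(\eps^3)$.
Their laws then differ by $O(\eps^2)$, by Lemma~\ref{lem:compare}.
Finally, $\pi$ is the conditional expectation of $\pi'$ given the measurements, and $\hat\theta$ is a function of the measurements.
Convexity of total variation gives
\[
\Err\le\mathbb E\|\pi'-\mu^\eps_{\hat\theta}\|=O\big(L\eps^2+ne^{-c''/\eps^2}\big).
\]
Take $c=c''/2$.
\end{proof}

\end{document}
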